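# CONFIDENCE REGIONS FOR MARGINAL MODELS WITH UNKNOWN LATENT GAUSSIAN CORRELATION BETWEEN SUBJECTS

Claude

*Autonomous unpublished manuscript*

We study marginal generalized linear models with bounded covariates, a compact parameter set and a known exponential family, in which all responses are linked by a latent Gaussian field. Its covariance matrix is arbitrary, except that at least a known positive fraction of each latent variance is individual noise. We ask for confidence regions that are valid for every such matrix and shrink when its largest eigenvalue stays bounded. For Poisson responses, and for every absolutely continuous nonnormal family, they exist and have the same order of size as for independent data. For logistic regression with an intercept, continuous covariates and nonzero slope, the best rate is $n^{-1/4}$. For probit regression with an intercept, they do not exist.

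*AMS 2020 subject classifications.* Primary 62F25; secondary 62J12, 60G15.

*Key words and phrases.* Marginal model, Gaussian copula, honest confidence region, Hermite expansion.

**1. Introduction.** The marginal approach of Liang and Zeger (1986) permits inference on a regression parameter without a correct model for the correlation within a subject. It does so by using independent subjects as replicates. Xie and Yang (2003) allow a bounded number of large clusters, but their limit theorem is normalized by an unknown covariance matrix. Balan and Schiopu-Kratina (2005) weaken independence between subjects to a martingale difference property. All these assumptions can fail when subjects share an environment or influence one another.

We ask whether inference is possible when the analyst knows neither which subjects are correlated nor how strongly. The sample is then a single cluster. No estimator is consistent over such a model. One may still hope for a confidence region that is always valid and is small when the dependence happens to be weak. Such a region must deduce from one realization that the dependence is weak.

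We answer this question when the dependence between subjects comes from a latent Gaussian field, under conditions (A) and (G) below. The answer depends on the marginal family:

1. For Poisson responses and absolutely continuous nonnormal responses, ignorance of the correlation costs only a constant factor, for every bounded design (Theorem 1).
2. For logistic regression with an intercept, continuous covariates and nonzero slope, the rate $n^{-1/4}$ is attainable and locally minimax (Theorems 2 and 3).
3. For probit regression with an intercept, no valid region is consistent at every parameter value, even if the data are in fact independent (Theorem 3).

Earlier results for one cluster are mostly negative. Kojevnikov and Song (2023) prove that a mean cannot be consistently discriminated in a model containing equicorrelated normal laws of unknown variance. Positive results require several nearly independent groups [Ibragimov and Müller (2010)], a weak dependence assumption for validity [Leung (2022)], or random regressors [Zhang, Ding, Zhou and Wang (2024)]. Gaussian copula regression [Song (2000), Masarotto and Varin (2012)] relies on a model for the correlation matrix. The closest idea is due to Hartung (1999), who estimates a common correlation of normal statistics by comparing their dispersion with their known variance; see also Efron (2007). We too use lack of fit of the margins to measure dependence, but we impose no structure on the correlation.

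Section 2 gives the inequalities that make this possible. Section 3 treats counts and continuous responses, and Section 4 treats binary responses. The longer technical arguments are in the Appendix.

There are $n$ subjects, each observed a fixed number $m$ of times. We write $N=nm$ and use single letters $s,t$ for the pairs $(i,j)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$. The response $y_t$ has a nonrandom covariate $\mathbf x_t\in R^p$ and marginal law $F_{\theta_t}$, where

$$
\theta_t=\mathbf x_t^T\beta,\qquad F_\theta(dy)\propto\exp\{\vartheta(\theta)y\}\,\nu(dy).\tag{1}
$$

The nondegenerate measure $\nu$ and the function $\vartheta$ are known, and $\mu(\theta)$ is the mean of $F_\theta$. Thus we specify the whole marginal law, whereas Balan and Schiopu-Kratina (2005) specify two moments. The following conditions are in force throughout.

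(A) The covariates lie in a compact convex set $\mathcal X$, and $\beta$ lies in a compact convex set $\mathcal B$ with nonempty interior. Near the interval $\Theta=\{\mathbf x^T\beta:\mathbf x\in\mathcal X,\beta\in\mathcal B\}$, the function $\vartheta$ is infinitely differentiable, has positive derivative and takes values in the interior of the natural parameter space.

(G) For a known $\kappa\in(0,1)$,

$$
y_t=F_{\theta_t}^{-1}(\Phi(\xi_t)),\qquad \xi_t=u_t+(1-\Gamma_{tt})^{1/2}e_t,\qquad \mathbf u\sim N(0,\Gamma).\tag{2}
$$

Here $\Gamma$ is any $N\times N$ nonnegative definite matrix with $\Gamma_{tt}\le1-\kappa$. Each $e_{ij}$ is standard normal conditionally on $\mathbf u$ and on all $e_{i'j'}$ with $i'<i$.

Let $\mathcal P_\beta$ be the set of joint laws obtained in this way. Taking $\Gamma=0$ gives every law with margins (1) and independent subjects. It also gives every law under which (1) holds conditionally on the preceding subjects. Taking independent $e_t$ and $\Gamma=\mathbf R-\kappa\mathbf I$ gives the Gaussian copula with any $N\times N$ correlation matrix $\mathbf R\ge\kappa\mathbf I$. For instance, all pairs may have latent correlation $1-\kappa$. The law under which all responses are independent is denoted by $P_\beta^{\rm indep}$.

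Fix $\alpha\in(0,1)$. A sequence of regions $\mathcal C_n\subseteq\mathcal B$ is *honest* if

$$
P(\beta\in\mathcal C_n)\ge1-\alpha\qquad\text{for all }n,\ \beta\in\mathcal B,\ P\in\mathcal P_\beta .
$$

We measure the design and the dependence by

$$
\mathbf H_n=\sum_t\mathbf x_t\mathbf x_t^T,\qquad \tau_n=1+\lambda_{\max}(\Gamma).
$$

Our regions use neither $\Gamma$ nor $\tau_n$. The letter $C$ stands for constants that are free of $n$ and $\Gamma$ and may change between occurrences. A supremum over an empty region is zero.

**2. Bounds for the latent dependence.** Write $u_t=\mathbf v_t^T\mathbf g$, with $\mathbf g$ a standard Gaussian vector. A square integrable function $S$ of $\mathbf g$ has a Hermite expansion $\sum_{k\ge0}S_k$, where $S_k$ is the component of degree $k$ [see Janson (1997)]. Put

$$
\rho=(1-\kappa)^{-1},\qquad \|S\|_*^2=\sum_{k\ge0}\rho^k\|S_k\|_2^2 .
$$

For a statistic $S$, let $\bar S=E(S|\mathbf u)$. Let $h_k$ be the orthonormal Hermite polynomials and $\hat f_t(k)=E[f_t(y_t)h_k(\xi_t)]$. For $S=\sum_tf_t(y_t)$, Mehler's formula and the martingale property in (G) give, respectively,

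$$
E\bar S_k^2=\sum_{s,t}\hat f_s(k)\hat f_t(k)\Gamma_{st}^k,\qquad E(S-\bar S)^2\le m\sum_t\operatorname{Var}f_t(y_t).\tag{3}
$$

By Schur's inequality, the matrix $(\Gamma_{st}^k)$ has largest eigenvalue at most $\lambda_{\max}(\Gamma)$ for $k\ge1$. Hence

$$
\operatorname{Var}S\le m\tau_n\sum_t\operatorname{Var}f_t(y_t).\tag{4}
$$

Since $\rho\Gamma_{tt}\le1$, a single summand satisfies $\|\bar f_t\|_*\le\|f_t(y_t)\|_2$.

Our first result says that a polynomial identity which holds very accurately with some probability must hold approximately with probability close to 1.

PROPOSITION 1. *Let $\Pi$ be a polynomial in $r$ variables and let $\alpha,\varepsilon\in(0,1)$. There is $\eta=\eta(\Pi,\alpha,\varepsilon,\kappa)>0$ with the following property. If $\mathbf S=(S^{(1)},\dots,S^{(r)})$ is a function of a standard Gaussian vector of any dimension and $\|S^{(l)}\|_*\le1$ for all $l$, then*

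$$
P(|\Pi(\mathbf S)|\le\eta)\ge\alpha\quad\Longrightarrow\quad P(|\Pi(\mathbf S)|\le\varepsilon)\ge1-\varepsilon .
$$

REMARK 1. Dimension-free small ball bounds are known for polynomials of bounded degree [Carbery and Wright (2001)] and for bounded analytic functions on a complex ball [Nazarov, Sodin and Volberg (2003)]. Here we control only a weighted sum of squared Hermite coefficients. The proof moves along a curve through independent copies of $\mathbf g$. This is a variant of the Gaussian rotation argument, which Kane (2011) used for polynomials.

The next result concerns observable quantities. Let $w_t>0$ be weights on a nonempty set of indices, let $\omega=(\sum w_t^2)^{1/2}$, and define

$$
\begin{gathered}
\Psi=\sum w_t\psi_t(y_t),\qquad A=\sum w_ta_t(y_t),\\
B=\frac{\sum w_t^2b_t(y_t)}{(\sum w_t^3)^{1/2}},\qquad M=\frac{\sum w_tc_t(y_t)}{\sum w_t},\qquad Q=AM-\|B\|^2,
\end{gathered}\tag{5}
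$$

where $b_t$ takes values in $R^r$.

PROPOSITION 2. *Suppose that $\psi_t,a_t,b_t,c_t$ are bounded by $L$, that the first three have mean zero, and that $c_t\ge0$ and $Ec_t(y_t)\ge1$. Suppose also that, for some even $k\ge2$, we have $\hat\psi_t(k)\ge1/L$ for all $t$. For $\alpha,\varepsilon\in(0,1)$, each of the inequalities*

$$
\|\bar\Psi\|_2\le K(|\Psi|+\omega),\qquad E\|B\|^2\le\varepsilon\|\bar\Psi\|_2+K_\varepsilon(|Q|+\omega)
$$

*holds with probability at least $1-\alpha$. The constant $K$ depends only on $\alpha,L,k,r,m,\kappa$, and $K_\varepsilon$ depends only on these and on $\varepsilon$.*

Both propositions are proved in Appendix A.1.

**3. Regions of the classical size.** For cut points $\zeta$ with $0<F_\theta(\zeta)<1$, let $q_\theta(\zeta)=\Phi^{-1}(F_\theta(\zeta))$, and let $\dot q_\theta$ be its derivative in $\theta$. We need two conditions on the marginal family.

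(P) There are $d>0$ and a nonzero finite measure $\nu_0$ with bounded support whose translates by $0,d,2d$ are each at most $\nu$.

(N) For each $\theta\in\Theta$, the functions $1$, $q_\theta(\zeta)$ and $\dot q_\theta(\zeta)$ of $\zeta$ are linearly independent.

Condition (N) says that a small change of $\theta$ cannot be imitated by shifting and rescaling the latent variable.

EXAMPLE 1. Let $\nu$ be absolutely continuous. Then (P) follows from the Lebesgue density theorem. If (N) fails at $\theta$, then for some $\gamma_0,\gamma_1$ and all real $q$,

$$
E[(y-\mu)1\{\xi\le q\}]=(\gamma_0+\gamma_1q)\varphi(q).
$$

Differentiation gives $y-\mu=-\gamma_0\xi+\gamma_1(1-\xi^2)$. Since $y$ is monotone in $\xi$, we have $\gamma_1=0$, so $y$ is normal. Thus both conditions hold for every absolutely continuous nonnormal family, including the gamma and inverse Gaussian families with known dispersion.

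EXAMPLE 2. For the Poisson family, (P) is clear. As the integer $\zeta$ tends to infinity, $q_\theta(\zeta)^2\sim2\zeta\log\zeta$. Also

$$
-\varphi(q_\theta)\dot q_\theta=\dot\vartheta\,E[(y-\mu)1\{y>\zeta\}],
$$

so Mills' ratio gives $-\dot q_\theta\sim\dot\vartheta\,\zeta/q_\theta$. Hence $|\dot q_\theta|\to\infty$ and $\dot q_\theta=o(q_\theta)$, which proves (N).

THEOREM 1. *Under conditions* (A), (G), (P) *and* (N), *there is an honest sequence $\mathcal C_n$ such that, whenever $\mathbf H_n$ is nonsingular,*

$$
E_P\sup_{\beta\in\mathcal C_n}\|\mathbf H_n^{1/2}(\beta-\beta_0)\|\le C\tau_n^{1/2}\qquad\text{for all }\beta_0\in\mathcal B,\ P\in\mathcal P_{\beta_0}.
$$

*The constant depends on the design only through $\mathcal X$. In particular, $\mathcal C_n$ shrinks to $\beta_0$ in probability if $\lambda_{\min}(\mathbf H_n)/\tau_n\to\infty$.*

We studentize an estimating function by a statistic $\Psi$ that responds to latent dependence but, to first order, not to $\beta$. A second inequality, based on an exact quadratic identity, removes distant values of $\beta$.

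PROOF. *Step 1: the functions.* Let

$$
\chi_\zeta(y;\theta)=\frac{1\{y>\zeta\}-1+F_\theta(\zeta)}{\varphi(q_\theta(\zeta))}.
$$

Under $F_\theta$, this function has mean zero, and its first two Hermite coefficients are $1$ and $q_\theta(\zeta)/\sqrt2$. The derivative of $E_{\theta'}\chi_\zeta(y;\theta)$ in $\theta'$, at $\theta'=\theta$, is $-\dot q_\theta(\zeta)$.

By (N) and compactness, there is a finite set of cut points on which $1,q_\theta,\dot q_\theta$ are independent for every $\theta\in\Theta$. The minimum norm solution of three linear equations gives a combination $\psi(y;\theta)$ of the corresponding $\chi_\zeta$, smooth in $\theta$, such that

$$
\hat\psi(1)=\hat\psi(2)=1,\qquad |E_{\theta'}\psi(y;\theta)|\le C(\theta'-\theta)^2 .
$$

Fix one cut point and call its function $\chi$.

For $l=0,1,2$, let $f_l\le1$ be the density with respect to $\nu$ of the translate of $\nu_0$ by $ld$. Put $\tilde f_l=f_l/E_\theta f_l$ and

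$$
a=\tfrac12(\tilde f_0+\tilde f_2)-\tilde f_1,\qquad b=\tfrac12(\tilde f_2-\tilde f_0),\qquad c=\tfrac12(\tilde f_0+\tilde f_2)+\tilde f_1 .
$$

By (1), $E_{\theta'}\tilde f_l=G\lambda^l$, where $G=G(\theta,\theta')>0$ and $\lambda=\exp\{d(\vartheta(\theta')-\vartheta(\theta))\}$. Consequently

$$
(E_{\theta'}a)(E_{\theta'}c)=(E_{\theta'}b)^2,\qquad E_\theta a=E_\theta b=0,\qquad E_\theta c=2.\tag{6}
$$

Each of $E_{\theta'}b$ and $E_{\theta'}\chi$ equals $\theta'-\theta$ times a smooth positive function on $\Theta^2$. In particular,

$$
|E_{\theta'}\psi|\le C_1(E_{\theta'}b)^2
$$

for some $C_1\ge1$. Set $\varepsilon_0=1/(4C_1)$.

*Step 2: the region.* If $\mathbf H_n$ is singular, take $\mathcal C_n=\mathcal B$. Otherwise discard the indices with $\mathbf x_t=0$ and put

$$
\tilde{\mathbf x}_t=\mathbf H_n^{-1/2}\mathbf x_t,\qquad w_t=\|\tilde{\mathbf x}_t\|,
$$

so that $\sum w_t^2=p$. For a number $\eta>0$ to be chosen later, divide the indices into cells $I$ on which both $\mathbf x_t$ and $\tilde{\mathbf x}_t/w_t$ vary by at most $\eta$. The number of cells can be bounded in terms of $\eta$ and $\mathcal X$.

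For a candidate $\beta$, evaluate the functions of Step 1 at $\theta_t=\mathbf x_t^T\beta$. On each cell form $\omega_I$, the statistics (5), and $T_I=\sum_{t\in I}w_t\chi(y_t;\theta_t)$. Let $\mathcal C_n$ consist of the $\beta\in\mathcal B$ for which

$$
\sum_I|T_I|\le K_1\sum_I(|\Psi_I|+\omega_I),\tag{7}
$$

$$
\sum_IB_I^2\le\varepsilon_0\sum_I|\Psi_I|+K_2\sum_I(|Q_I|+\omega_I).\tag{8}
$$

*Step 3: coverage.* We show that $K_1,K_2$ can be chosen independently of $\eta$. Let $\beta$ be the true value, $\alpha'=\alpha/6$ and $\sigma_I=\|\bar\Psi_I\|_2$.

The components of degree 1 of $\bar T_I$ and $\bar\Psi_I$ coincide. By (3), the higher components of $\bar T_I$ have total variance at most

$$
C\sum_{s,t\in I}w_sw_t\Gamma_{st}^2\le C\sigma_I^2 .
$$

Therefore $E|T_I|\le C(\sigma_I+\omega_I)$.

Suppose that constants $\gamma_I\ge0$ and random variables $Y_I\ge0$ satisfy $P(\gamma_I>Y_I)\le\alpha'$ for each $I$. Markov's inequality, applied to $\sum\gamma_I1\{\gamma_I>Y_I\}$, gives

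$$
P\Big(\sum\gamma_I>2\sum Y_I\Big)\le2\alpha'.
$$

Combine this with Proposition 2, for $k=2$. With probability at least $1-4\alpha'$,

$$
\sum\sigma_I\le2K\sum(|\Psi_I|+\omega_I),\qquad \sum EB_I^2\le2\varepsilon\sum\sigma_I+2K_\varepsilon\sum(|Q_I|+\omega_I).
$$

By Markov's inequality again, with probability at least $1-2\alpha'$,

$$
\sum|T_I|\le\frac C{\alpha'}\sum(\sigma_I+\omega_I),\qquad \sum B_I^2\le\frac1{\alpha'}\sum EB_I^2 .
$$

Choose $\varepsilon\le\varepsilon_0\alpha'/(4K)$. These four inequalities then imply (7) and (8), with constants free of $\eta$.

*Step 4: the means at a false value.* Now let $\beta_0$ be the true value and $\delta=\mathbf H_n^{1/2}(\beta_0-\beta)$. Constants denoted by $C$ do not depend on $\eta$. Put

$$
\Delta_t=Eb(y_t;\theta_t),\qquad \ell_t=\Delta_t/w_t,\qquad D_I=\sum_{t\in I}w_t\Delta_t^2,\qquad D=\sum_ID_I .
$$

By Step 1, $\ell_t$ equals $(\tilde{\mathbf x}_t/w_t)^T\delta$ times a factor that is Lipschitz in $\mathbf x_t$ and bounded away from $0$ and $\infty$. It therefore varies by at most $C\eta\|\delta\|$ on a cell. The same holds for $E\chi(y_t;\theta_t)/w_t$. Since

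$$
\|\delta\|\sum_tw_t|\tilde{\mathbf x}_t^T\delta|\ge\sum_t(\tilde{\mathbf x}_t^T\delta)^2=\|\delta\|^2,
$$

there is a constant $c_0>0$ such that

$$
\sum_I|ET_I|\ge(c_0-C\eta)\|\delta\|.\tag{9}
$$

Next,

$$
D_I-(EB_I)^2=\min_\ell\sum_{t\in I}w_t(\Delta_t-\ell w_t)^2 .
$$

Take for $\ell$ the point of $[\min_I\ell_t,\max_I\ell_t]$ nearest to zero. Then $|\Delta_t-\ell w_t|$ is bounded both by $|\Delta_t|\le C$ and by $C\eta w_t\|\delta\|$. Hence

$$
0\le D_I-(EB_I)^2\le C\eta\|\delta\|\omega_I^2.\tag{10}
$$

The means $Ec(y_t;\theta_t)$ are bounded away from zero and vary by at most $C\eta$ on a cell. Also $\Delta_t^2\le Cw_t\|\delta\|$. So (6) gives

$$
|EA_I\,EM_I-D_I|\le C\eta D_I\le C\eta\|\delta\|\omega_I^2.\tag{11}
$$

*Step 5: the fluctuations.* Define

$$
Z=\sup_{\beta\in\mathcal B}\sum_I\big\{|T_I-ET_I|+|\Psi_I-E\Psi_I|+|A_IM_I-EA_I\,EM_I|+(B_I-EB_I)^2+\omega_I\big\}.
$$

All derivatives in $\beta$ of the functions in Step 1 are bounded. By (4), the statistics $T_I$, $\Psi_I$, $A_I$, $(\sum_Iw_t)M_I$ and their derivatives up to order $p$ have variance at most $C\tau_n\omega_I^2$. By (3) and the Cauchy–Schwarz inequality, $B_I$ and its derivatives have variance at most

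$$
C\,\frac{\sum w_t^4+\sum w_s^2w_t^2|\Gamma_{st}|}{\sum w_t^3}\le C\omega_I+C\Big(\sum w_sw_t\Gamma_{st}^2\Big)^{1/2}\le C\tau_n^{1/2}\omega_I,
$$

where the sums run over $I$. Moreover $|A_I|\le C\sum_Iw_t$ and $|M_I|\le C$. Sobolev's inequality on $\mathcal B$ now yields $EZ\le C_\eta\tau_n^{1/2}$.

*Step 6: the size.* Let $\beta\in\mathcal C_n$ and $Y=\eta\|\delta\|+Z$. By the choice of $C_1$, (10) and (11),

$$
\sum|\Psi_I|\le C_1D+Z,\qquad \sum B_I^2\ge\frac D2-CY,\qquad \sum(|Q_I|+\omega_I)\le C(Y+\sqrt{DY}).
$$

Substitution in (8) gives $D/4\le C(Y+\sqrt{DY})$, so $D\le CY$. Then (7) and (9) give

$$
c_0\|\delta\|\le C\eta\|\delta\|+CZ .
$$

Choose $\eta=c_0/(2C)$, with this last constant $C$. Then $\|\delta\|\le2CZ/c_0$ throughout $\mathcal C_n$, and Step 5 completes the proof. □

REMARK 2. For $\alpha<1/2$ and bounded $\tau_n$, this order is optimal even among regions valid only for independent data. Indeed, by Pinsker's inequality, such a region contains both $\beta_0$ and $\beta$ with $P^{\rm indep}_{\beta_0}$-probability at least $1-2\alpha-C\|\mathbf H_n^{1/2}(\beta-\beta_0)\|$. The consistency condition in Theorem 1 has the same form as condition $(\widetilde{\rm I}_w)$ of Balan and Schiopu-Kratina (2005), but coverage does not depend on it.

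**4. Binary responses.** Conditions (P) and (N) both fail for binary data. Evidence about the dependence must then come from the shape of the regression curve. We use the following design condition.

(D) We have $p\ge2$, and each $\mathbf x_t$ has first coordinate 1. The hyperplane $\{x_1=1\}$ contains a relatively open ball $O$ such that $\liminf_nN^{-1}\#\{t:\mathbf x_t\in O'\}>0$ for every nonempty relatively open $O'\subseteq O$.

The *slope* of $\beta$ is the vector of its last $p-1$ coordinates.

THEOREM 2. *For logistic regression under conditions* (A), (G) *and* (D), *there is an honest sequence $\mathcal C_n$ with the following property. If the true parameters $\beta_n$ converge to a point $\beta_0$ with nonzero slope and $\tau_n=o(n)$, then*

$$
\sup_{\beta\in\mathcal C_n}\|\beta-\beta_n\|=O_P\big((\tau_n/n)^{1/4}\big).
$$

The main obstacle is that a logistic curve is a mixture of other logistic curves [Wang and Louis (2003)]. We must show that a latent Gaussian field cannot produce such a mixture.

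Let $\mathcal D_J=\{l2^{-J}:0\le l\le2^J\}$. Given nonempty sets of indices $G_d$, $d\in\mathcal D_J$, let $\hat p_d$ be the average of the $y_t$ over $G_d$, and let $p_d=E(\hat p_d|\mathbf u)$. For $d,d\pm d'\in\mathcal D_J$, put

$$
W_{d,d'}(\mathbf p)=p_{d-d'}\,p_{d+d'}(1-p_d)^2-p_d^2(1-p_{d-d'})(1-p_{d+d'}),
$$

and let $W=\max|W_{d,d'}|$. These polynomials vanish if the logit of $p_d$ is affine in $d$. The following result is proved in Appendix A.2.

PROPOSITION 3. *For binary responses and $\alpha,\varepsilon\in(0,1)$, there are $J\ge1$ and $\eta>0$ such that*

$$
P\big(W(\mathbf p)\le\eta,\ |p_1-p_0|\,|p_0-Ep_0|>\varepsilon\big)\le\alpha
$$

*for every $n$, every law in the model and every choice of the sets $G_d$.*

PROOF OF THEOREM 2. The region consists of the parameters that pass a sequence of global tests and one local test.

*Step 1: global tests.* Enumerate the triples $(\mathbf x,\mathbf x',\varepsilon)$ with $\mathbf x,\mathbf x'\in O$ and $\varepsilon\in(0,1)$ all rational. For the $l$th triple, $l\ge1$, take $J,\eta$ from Proposition 3 at level $\alpha_l=2^{-l-2}\alpha$.

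Let $G_d$ contain the indices whose covariates lie in a ball about $\mathbf x+d(\mathbf x'-\mathbf x)$. Choose the radius smaller than $\varepsilon$, and so small that $W(E_\beta\hat{\mathbf p})\le\eta/4$ for all $\beta\in\mathcal B$. The test rejects $\beta$ if

$$
\min_d|G_d|\ge n_l,\qquad W(\hat{\mathbf p})\le\eta/2,\qquad |\hat p_1-\hat p_0|\,|\hat p_0-E_\beta\hat p_0|>2\varepsilon .
$$

By (3), $E(\hat p_d-p_d)^2\le m/|G_d|$. For a large enough constant $n_l$, the test therefore has level at most $2\alpha_l$. These levels sum to $\alpha/2$.

Choose $p$ linearly independent rational points $\mathbf x\in O$. For each of them choose a rational $\mathbf x'\in O$ with $(\mathbf x'-\mathbf x)^T\beta_0\ne0$. Fix a small rational $\varepsilon$. By (D) and (4), the following hold with probability tending to 1 for these $p$ tests: the first two conditions for rejection are met, and $|\hat p_1-\hat p_0|$ exceeds a positive constant free of $\varepsilon$. Every retained $\beta$ then satisfies $|\mu(\mathbf x^T\beta)-\mu(\mathbf x^T\beta_0)|\le C\varepsilon$ at the $p$ points. Hence

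$$
\sup_{\beta\in\mathcal C_n}\|\beta-\beta_n\|\xrightarrow{P}0.\tag{12}
$$

*Step 2: design points for the local test.* Fix $\beta^*\in\mathcal B$ with nonzero slope and put $q(\theta)=\Phi^{-1}(1-\mu(\theta))$. The $k$th Hermite coefficient of $y=1\{\xi>q\}$ is $k^{-1/2}h_{k-1}(q)\varphi(q)$.

The zeros of $h_{k-1}$ become dense as $k\to\infty$. We can thus choose an even $k$ for which

$$
\varsigma(\mathbf x)=\operatorname{sign}h_{k-1}(q(\mathbf x^T\beta^*))
$$

changes sign across two parallel hyperplane sections of $O$. If $\varsigma(\mathbf x)\gamma^T\mathbf x\ge0$ on $O$, then $\gamma^T\mathbf x$ vanishes on both sections, so $\gamma=0$. The convex cone generated by the vectors $\varsigma(\mathbf x)\mathbf x$ is therefore $R^p$.

The pairs $(\dot\mu(\mathbf x^T\beta^*)\mathbf x,\ \ddot\mu(\mathbf x^T\beta^*)\mathbf x\mathbf x^T)$, $\mathbf x\in O$, span the product of $R^p$ and the space of symmetric matrices. Indeed, a linear functional annihilating them gives an identity

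$$
\gamma^T\mathbf x=\tanh(\mathbf x^T\beta^*/2)\,\mathbf x^T\mathbf S\mathbf x\qquad\text{on }O,
$$

with $\mathbf S$ symmetric. Since $\tanh$ is not rational, $\mathbf S=0$ and $\gamma=0$.

Select finitely many distinct points $\mathbf x^{(l)}\in O$, with nonzero signs $\varsigma_l$, that retain both spanning properties. Surround them by small disjoint balls. Let $N_*$ be the smallest number of covariates in one of the balls, let $G_l$ consist of $N_*$ indices from the $l$th ball, and put

$$
\pi_l(\beta)=N_*^{-1}\sum_{t\in G_l}\mu(\mathbf x_t^T\beta).
$$

Both spanning properties are stable under perturbation. So, for small enough balls and all $\beta$ in a neighborhood $V$ of $\beta^*$, there are uniformly bounded $\lambda_l,a_l\in R$ and $\mathbf b_l\in R^p$ with

$$
\begin{gathered}
\varsigma_l\lambda_l\ge1,\qquad \sum\lambda_l\dot\pi_l(\beta)=\sum a_l\dot\pi_l(\beta)=0,\\
\sum a_l\ddot\pi_l(\beta)=2\mathbf I,\qquad \sum\mathbf b_l\dot\pi_l(\beta)^T=\mathbf I.
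\end{gathered}\tag{13}
$$

We may also assume that the $k$th Hermite coefficient of $\lambda_ly_t$ is bounded below by a positive constant for $t\in G_l$ and $\beta\in V$.

*Step 3: the local test.* Let $\hat p_l$ be the average response in $G_l$. Let $\Psi,A,B$ be the linear combinations of the $\hat p_l-\pi_l(\beta)$ with coefficients $\lambda_l,a_l,\mathbf b_l$, respectively. They have the form (5), with $w_t=1/N_*$ and $c_t=1$. By Proposition 2 and Markov's inequality, for each $\varepsilon_0>0$ there is $K$ such that

$$
\|B\|^2\le\varepsilon_0|\Psi|+K\big(\big|A-\|B\|^2\big|+N_*^{-1/2}\big)\tag{14}
$$

with probability at least $1-\alpha/2$ under every law in $\mathcal P_\beta$, $\beta\in V$. The local test retains $\beta$ if (14) holds or if $N_*=0$.

The sets $V$ cover the parameters with nonzero slope. Take a locally finite refinement and assign each such parameter to one of its members. Parameters with zero slope receive no local test. The resulting region is honest.

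Only finitely many local constructions are used near $\beta_0$. For one of them, put $\delta=\beta_n-\beta$ and

$$
Z=\max_l|\hat p_l-\pi_l(\beta_n)|+N_*^{-1/2}.
$$

By (D) and (4), $Z=O_P((\tau_n/n)^{1/2})$. Taylor's formula and (13) give

$$
|\Psi|\le C_1(\|\delta\|^2+Z),\qquad \big|A-\|\delta\|^2\big|+\big|\|B\|^2-\|\delta\|^2\big|\le C(\|\delta\|^3+Z),
$$

where $C_1$ depends only on the construction in Step 2. Take $\varepsilon_0=1/(2C_1)$. Then (14) implies $\|\delta\|^2\le C(\|\delta\|^3+Z)$, and the theorem follows from (12). □

The rate in Theorem 2 cannot be improved, and its assumptions on the link and on the design cannot simply be dropped.

THEOREM 3. *Consider binary responses under* (A) *and* (G). *Let $\alpha<1/2$, let $\beta^*$ be an interior point of $\mathcal B$, and let $\mathcal C_n$ be any honest sequence.*

(i) *There are $c_0>0$ and $\beta_n=\beta^*+O(n^{-1/4})$ such that, for all large $n$,*

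$$
P^{\rm indep}_{\beta_n}(\operatorname{diam}\mathcal C_n\ge c_0n^{-1/4})\ge c_0 .
$$

(ii) *Suppose that the model is a probit regression with an intercept, or that the link is arbitrary and each $\mathbf x_t$ is a coordinate vector (a one-way layout). Then every neighborhood of $\beta^*$ contains a $\beta$ for which $\operatorname{diam}\mathcal C_n$ does not tend to zero in $P^{\rm indep}_\beta$-probability.*

PROOF. Use (2) at $\beta^*$, with independent $e_t$ and $u_t=v_tg$ for a scalar $g$. Suppose that, for $g$ in a set $\mathcal E$, the conditional law of the data is within total variation distance $\varepsilon$ of $P^{\rm indep}_{\beta(g)}$, where $\beta(g)\in\mathcal B$. Honesty at $\beta^*$ and at $\beta(g)$ gives

$$
\int_{\mathcal E}P^{\rm indep}_{\beta(g)}\big(\beta^*\in\mathcal C_n,\ \beta(g)\in\mathcal C_n\big)\varphi(g)\,dg\ge P(g\in\mathcal E)-2\alpha-\varepsilon.\tag{15}
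$$

Fix $\mathcal E=\{1/L\le|g|\le L\}$ and $\varepsilon>0$ so that the right side is positive.

(i) Take $\beta(g)=\beta^*+g\gamma$ and $v_t=-\dot q(\mathbf x_t^T\beta^*)\mathbf x_t^T\gamma$. Uniformly in $t$ and $g\in\mathcal E$,

$$
P(y_t=1|g)=\Phi\Big(\frac{v_tg-q(\mathbf x_t^T\beta^*)}{(1-v_t^2)^{1/2}}\Big)=\mu(\mathbf x_t^T\beta(g))+O(\|\gamma\|^2).
$$

The Kullback–Leibler divergence between the two product laws is at most $CN\|\gamma\|^4$. Thus (15) applies when $\|\gamma\|$ is a small multiple of $N^{-1/4}$. Take $\beta_n=\beta(g)$ for a $g\in\mathcal E$ at which the probability in (15) is at least the right side.

(ii) In the probit model, take $v_t=v$, a small constant. The conditional law is exactly $P^{\rm indep}_{\beta(g)}$, with

$$
\beta(g)=(1-v^2)^{-1/2}\big(\beta^*+vg\,(1,0,\dots,0)^T\big).
$$

These points are close to $\beta^*$ for $g\in\mathcal E$, and at most one equals $\beta^*$. If the diameter tended to zero at all of them, dominated convergence would contradict (15). In a one-way layout, the coordinates $\Phi^{-1}(\mu(\beta_l))$ define a probit model. The same argument applies to them, with $(1,\dots,1)^T$ in place of $(1,0,\dots,0)^T$. □

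REMARK 3. The proof of (i) also applies to a normal mean with known variance, using constant $v_t$. So the conclusion of Theorem 1 fails for the normal family. By Example 1, this is the only absolutely continuous exception.

REMARK 4. Some restriction on the copula is needed. Suppose that laws $F_t'$ satisfy $F_t'\le2F_{\theta_t}$ as measures. The equal mixture of $\prod F_t'$ and $\prod(2F_{\theta_t}-F_t')$ has margins $F_{\theta_t}$. A region valid for all copulas must therefore contain $\beta$ with probability at least $1-2\alpha$ under $\prod F_t'$. For binary data, the $F_t'$ may be the margins of any parameter in a fixed neighborhood of $\beta$. This rules out consistency when $\alpha<1/3$.

REMARK 5. Theorems 1 and 2 establish attainable orders of size. Their critical values come from compactness arguments, and we have not evaluated them numerically. We also do not know whether Theorem 1 remains true for $\kappa=0$.

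## APPENDIX

**A.1.**

PROOF OF PROPOSITION 1. Choose an integer $L\ge2$ with $(1-\varepsilon)^L<\alpha/4$. Let $P_1,\dots,P_L$ be the Lagrange polynomials for the nodes $1,\dots,L$, and put

$$
\gamma_l(z)=P_l(z)\Big(\sum_jP_j(z)^2\Big)^{-1/2}.
$$

Since $\sum P_j=1$, the sum of squares is positive on the real line. Hence there is a bounded open rectangle $\Omega\supset[1,L]$, symmetric about the real axis, on which the $\gamma_l$ are holomorphic and $\sum|\gamma_l|^2\le\rho$.

Let $\mathbf g^{(1)},\dots,\mathbf g^{(L)}$ be independent copies of $\mathbf g$, and let $\mathbf g(z)=\sum\gamma_l(z)\mathbf g^{(l)}$. For real $z$ this vector is standard Gaussian, and $\mathbf g(l)=\mathbf g^{(l)}$. If $S$ is one of the coordinates of $\mathbf S$, then for real $z,z'$,

$$
E[S_k(\mathbf g(z))S_{k'}(\mathbf g(z'))]=1\{k=k'\}\Big(\sum_l\gamma_l(z)\gamma_l(z')\Big)^kES_k^2 .
$$

The $S_k$ are polynomials, so both sides are holomorphic and the identity holds on $\Omega^2$. Taking $z'=\bar z$ shows that $\sum_kS_k(\mathbf g(\cdot))$ converges in mean square in the Hilbert space of square integrable holomorphic functions on $\Omega$. The sum $\tilde S$ satisfies

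$$
E\int_\Omega|\tilde S|^2\le\operatorname{area}(\Omega).
$$

Point evaluation is continuous on this space, so $\tilde S(z)=S(\mathbf g(z))$ almost surely for each $z\in[1,L]$.

Let $f=\Pi(\tilde{\mathbf S})$, and fix an open rectangle $\Omega'\supset[1,L]$ whose closure lies in $\Omega$. By the mean value inequality and Markov's inequality, there is $C_0$, depending only on $\Pi,\alpha,\varepsilon,\kappa$, such that

$$
P\Big(\sup_{\Omega'}|f|\le C_0\Big)\ge1-\alpha/4 .
$$

There is $\eta>0$ with the following property: a holomorphic function bounded by $C_0$ on $\Omega'$, and by $\eta$ on a subset of $[1,2]$ of length at least $\alpha/2$, is bounded by $\varepsilon$ on $[1,L]$. Otherwise Montel's theorem would give a nonzero holomorphic function vanishing on a set of positive length.

Suppose now that $P(|\Pi(\mathbf S)|\le\eta)\ge\alpha$. The set $\{z\in[1,2]:|f(z)|\le\eta\}$ has expected length at least $\alpha$. It therefore has length at least $\alpha/2$ with probability at least $\alpha/2$. So, with probability at least $\alpha/4$, we have $|f(l)|\le\varepsilon$ for $l=1,\dots,L$. By independence,

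$$
P(|\Pi(\mathbf S)|\le\varepsilon)^L\ge\alpha/4>(1-\varepsilon)^L.\qquad\square
$$

LEMMA A.1. *Let $A$, $B$ and $M$ be functions of a standard Gaussian vector, with $B$ taking values in $R^r$. Suppose that $EA=0$, $EB=0$, $0\le M\le L$, $EM\ge1$ and $\|M\|_*\le L$. Put*

$$
\Lambda=\|A\|_2+\|B\|_2^2,\qquad \Lambda_*=\|A\|_*+\|B\|_*^2,
$$

*and suppose that $\Lambda_*<\infty$. For $\alpha,\varepsilon\in(0,1)$ there is $K=K(\alpha,\varepsilon,L,r,\kappa)$ such that*

$$
P\big(\Lambda>\varepsilon\Lambda_*+K\big|AM-\|B\|^2\big|\big)\le\alpha .
$$

PROOF. Otherwise, for each integer $j$ there is a triple $(A^{(j)},B^{(j)},M^{(j)})$ violating the conclusion with $K=j$. The inequality is invariant under $(A,B)\mapsto(\lambda^2A,\lambda B)$, so we may assume that $\Lambda_*=1$. Then $\varepsilon<\Lambda\le1$ and

$$
P\big(\big|A^{(j)}M^{(j)}-\|B^{(j)}\|^2\big|\le1/j\big)>\alpha .
$$

By Proposition 1, $A^{(j)}M^{(j)}-\|B^{(j)}\|^2\to0$ in probability.

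The variables $1/M^{(j)}$ are bounded in probability. If they were not, Proposition 1 would give $M^{(j)}\to0$ in probability along a subsequence, contradicting $M^{(j)}\le L$ and $EM^{(j)}\ge1$. Therefore the negative part of $A^{(j)}$ tends to zero in probability. It is bounded in $L^2$, so it tends to zero in $L^1$. Since $EA^{(j)}=0$, we obtain $A^{(j)}\to0$ in $L^1$, and then $B^{(j)}\to0$ in probability.

The hypercontractive inequality of Nelson (1973) states that $\|S\|_{L^{1+\rho}}\le\|S\|_*$. As $1+\rho>2$, both sequences tend to zero in $L^2$. This contradicts $\Lambda>\varepsilon$. □

PROOF OF PROPOSITION 2. Let $\sigma=\|\bar\Psi\|_2$ and $U^2=\sum w_sw_t\Gamma_{st}^k$. Because $k$ is even, every term of this sum is nonnegative, and (3) gives $U\le L\sigma$.

For $l\ge k$ we have $\rho^l|\Gamma_{st}|^l\le\rho^k\Gamma_{st}^k$. By (3) and the Cauchy–Schwarz inequality,

$$
\sum_{l\ge k}\rho^l(E\bar\Psi_l^2+E\bar A_l^2)\le CU^2,\qquad \sum_{l\ge k}\rho^lE\|\bar B_l\|^2\le C\,\frac{\sum w_s^2w_t^2|\Gamma_{st}|^{k/2}}{\sum w_t^3}\le CU .
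$$

The components of degree less than $k$ carry weights at most $\rho^k$. If $\Lambda,\Lambda_*$ are formed from $\bar A,\bar B$, it follows that

$$
\|\bar\Psi\|_*\le C\sigma,\qquad \Lambda_*\le C(\Lambda+\sigma).\tag{16}
$$

Also $\bar M$ satisfies the assumptions of Lemma A.1.

The second part of (3) gives

$$
\|\Psi-\bar\Psi\|_2+\|A-\bar A\|_2+\Big(\sum w_t\Big)\|M-\bar M\|_2+\|B-\bar B\|_2^2\le C\omega.\tag{17}
$$

Apply Lemma A.1 to $(\bar\Psi,0,1)$, with a small fixed $\varepsilon$. By (16), $\sigma\le C|\bar\Psi|$ with probability at least $1-\alpha/2$. Together with (17) and Markov's inequality, this proves the first assertion.

Let $Q'=\bar A\bar M-\|\bar B\|^2$. By Lemma A.1 and (16), with probability at least $1-\alpha/2$,

$$
\Lambda\le\frac\varepsilon4(\Lambda+\sigma)+K'|Q'| .
$$

Since $|A|\le L\sum w_t$, (17) implies $E|Q-Q'|\le C(\omega+\sqrt{\Lambda\omega})$. Hence $K'|Q-Q'|\le\Lambda/4+K''\omega$ with probability at least $1-\alpha/2$. On the intersection of these events,

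$$
\Lambda\le\frac\varepsilon2\sigma+2K'|Q|+2K''\omega .
$$

The second assertion follows because $E\|B\|^2\le\Lambda+C\omega$. □

**A.2.** We first prove a rigidity property of the logistic function.

LEMMA A.2. *Let $f_d$, indexed by the dyadic rationals in $[0,1]$, be entire functions of order at most 2. Suppose that each is bounded on the real line, that $0<f_d(0)<1$, and that all the $W_{d,d'}(\mathbf f)$ vanish identically. Then either $f_0=f_1$, or both $f_0$ and $f_1$ are constant.*

PROOF. The meromorphic functions $o_d=f_d/(1-f_d)$ satisfy $o_{d-d'}o_{d+d'}=o_d^2$. Thus $o_1/o_0$ is the $2^J$th power of a meromorphic function for every $J$, and so it has no zeros or poles. Write it as $e^b$, with $b$ entire and $b(0)$ real. It has order at most 2, so by Hadamard's theorem $b$ is a polynomial of degree at most 2. Since every $o_d(0)$ is positive, $o_d=o_0e^{db}$. Equivalently,

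$$
f_dR_d=f_0e^{db},\qquad R_d=1-f_0+f_0e^{db}.
$$

At a zero of $R_d$, the first identity would give $f_0=0$, and the second would then give $R_d=1$. So $R_d$ has no zeros. By Hadamard's theorem again, $\log R_d$ is a polynomial of degree at most 2, which we take to be real at $0$.

As $d\to0$, $d^{-1}\log R_d\to f_0b$ uniformly on the unit disc. Hence $f_0b$ is a polynomial. If $b\equiv0$, then $f_0=f_1$. Otherwise $f_0$ is rational, entire and bounded on the real line, so it is a constant in $(0,1)$. Since $R_1$ has no zeros, the polynomial $b$ omits a value. Therefore $b$ and $f_1$ are constant too. □

PROOF OF PROPOSITION 3. Each $p_d$ is an average of functions

$$
\Phi\big((\mathbf v_t^T\mathbf g-q(\theta_t))(1-\|\mathbf v_t\|^2)^{-1/2}\big),\qquad \|\mathbf v_t\|^2\le1-\kappa .
$$

We record three properties, with constants free of the dimension.

(a) We have $\|p_d\|_*\le1$ and $\|1-p_d\|_*\le1$. By (A), $Ep_d$ is bounded away from $0$ and $1$. As in Lemma A.1, Proposition 1 implies that $1/p_d$ and $1/(1-p_d)$ are uniformly bounded in probability.

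(b) The tensor $\nabla^kp_d$ has Hilbert–Schmidt norm at most $C_k$ everywhere, since it is an average of bounded rank one tensors. By the product rule, the same is true for any fixed polynomial in the $p_d$.

(c) For real $\mathbf g$ and a real unit vector $\mathbf h$, the function $z\mapsto p_d(\mathbf g+z\mathbf h)$ is entire and bounded by $Ce^{C|z|^2}$. This follows from $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$.

Suppose that the proposition fails. For every $j$ there is then a family $\mathbf p^{(j)}$ violating it with $J=j$ and $\eta=1/j$. Fix $d,d'$ and write $V^{(j)}=W_{d,d'}(\mathbf p^{(j)})$. By Proposition 1, $V^{(j)}\to0$ in probability, and therefore in $L^2$. The identity

$$
E\|\nabla^kV\|_{\rm HS}^2=\sum_ll(l-1)\cdots(l-k+1)\,EV_l^2
$$

and property (b) give, for every $l_0>k$,

$$
E\|\nabla^kV^{(j)}\|_{\rm HS}^2\le l_0^k\,E(V^{(j)})^2+\frac{C_{k+1}^2}{l_0-k}.
$$

Thus every derivative of $V^{(j)}$ tends to zero in probability, in Hilbert–Schmidt norm.

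Let $S^{(j)}$ be either $p_1^{(j)}-p_0^{(j)}$ or $(p_1^{(j)}-p_0^{(j)})p_0^{(j)}$. We claim that $\|\nabla S^{(j)}\|\to0$ in probability. If not, then $P(\|\nabla S^{(j)}\|>\delta)>\delta$ along a subsequence, for some $\delta>0$. By (a), choose $\delta_d>0$ so that the probabilities of the events $p_d^{(j)}\notin[\delta_d,1-\delta_d]$ sum over $d$ to less than $\delta/2$, for every $j$. There are only countably many triples $(d,d',k)$, so we can select points $\mathbf g_j$ such that

$$
\|\nabla S^{(j)}(\mathbf g_j)\|>\delta,\qquad p_d^{(j)}(\mathbf g_j)\in[\delta_d,1-\delta_d]\quad(d\in\mathcal D_j),
$$

and, for all fixed $d,d'$ and $k\ge0$,

$$
\|\nabla^k[W_{d,d'}(\mathbf p^{(j)})](\mathbf g_j)\|_{\rm HS}\to0 .
$$

Let $\mathbf h_j$ be the unit vector in the direction of $\nabla S^{(j)}(\mathbf g_j)$. By (c), Montel's theorem and a diagonal argument, the functions $p_d^{(j)}(\mathbf g_j+z\mathbf h_j)$ converge along a subsequence to entire functions $f_d$. All Taylor coefficients of $W_{d,d'}(\mathbf f)$ vanish, so Lemma A.2 applies. In both of its alternatives, $f_1-f_0$ and $(f_1-f_0)f_0$ are constant. But one of these functions has derivative at least $\delta$ at $0$. This contradiction proves the claim.

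The gradients are bounded by (b), so the Gaussian Poincaré inequality gives $\operatorname{Var}S^{(j)}\to0$ for both choices of $S^{(j)}$. Write $\Delta=p_1^{(j)}-p_0^{(j)}$ and omit the superscripts. Then

$$
\Delta(p_0-Ep_0)=\{\Delta p_0-E(\Delta p_0)\}+\operatorname{Cov}(\Delta,p_0)-(\Delta-E\Delta)Ep_0\to0
$$

in $L^2$. This contradicts $P(|\Delta|\,|p_0-Ep_0|>\varepsilon)>\alpha$. □
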